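\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Et}{\widetilde{\mathrm{E}}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\xf}{x^{friend}}
\newcommand{\xs}{x^{soc}}
\newcommand{\up}{{\uparrow}}
\newcommand{\eproof}{\hfill$\blacksquare$}

\begin{document}

\title{The Friendship Paradox and the Amplification of Behavior: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{jackson} showed that, under strategic complementarities, people who respond to their friends engage more in an activity than people who respond to the whole population. I give a short, self-contained proof of the general form of this result. Suppose that actions lie in a compact metric lattice, that payoffs are bounded, continuous and supermodular with increasing differences, and that neighbors are drawn independently according to monotone beliefs. Then both games have greatest equilibria, these are monotone, and the friend equilibrium is weakly higher. The proof makes the sampling rule part of an agent's type, after which one lattice inequality delivers every weak comparison. The ranking is strict for smooth, interior actions if degrees are dispersed and marginal payoffs rise strictly with own degree and with neighbors' actions. The last requirement is missing from the 2017 draft of Jackson's paper and cannot simply be dropped. I also give brief proofs of his linear-quadratic comparisons and correct a condition in his welfare ranking.

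\medskip
\textsc{JEL Classification Codes:} C72, D85, Z13

\textsc{Keywords:} Friendship Paradox, Social Norms, Games on Networks, Complementarities, Monotone Comparative Statics
\end{abstract}

\section{Introduction}

A person with many friends turns up in many people's samples. This is the friendship paradox of \citet{feld}. \citet{jackson} traced its consequences for behavior. When an activity is more rewarding in company, well-connected people do more of it, so a sample of friends overstates the norm, and everyone raises their activity in response.\footnote{I work from the November 2017 draft, arXiv:1605.04470. Proposition numbers and the two corrections below refer to that draft. I have not compared it with the journal version.} \citet{charness} find such an effect in the laboratory.

Jackson establishes this amplification first in a linear-quadratic game (his Proposition 1), and then in general games with complementarities (his Proposition 5). The general statement is deduced from three results of \citet{vzv}: an existence theorem, a theorem on shifts in beliefs, and a strict version of the latter. My purpose is to prove it directly, using only compactness, Fubini's theorem and bounded convergence.

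\subsection{An Example}

Let half of a society have one friend and half have three. An agent with $d$ friends who perceives the norm to be $m$ chooses the action $(1+dm)/3$. If the norm is the population average, then in equilibrium $m=1$ and the two groups choose $2/3$ and $4/3$. If the norm is the average among friends, then the popular group gets weight $3/4$. Now $m=2$, and the actions are $1$ and $7/3$.

An agent's action thus rises with her degree, and it also rises when she lives in a society that samples friends. The proof below treats these as a single fact, by regarding the society she lives in as one more of her characteristics.

\subsection{The Contribution of This Note}

The main result is Proposition \ref{general}. Three things keep its proof short.

First, the two games are merged into one, in which the sampling rule is a coordinate of the type. The ranking of the games is then an instance of monotonicity in type, and no separate comparative statics theorem is needed. Second, all types of an agent generate their neighbors from the same random draws. Payoffs can then be compared draw by draw, even when the number of neighbors changes, and no theory of stochastic dominance on product spaces is needed. Third, a few lines of compactness show that greatest best replies are measurable, so no selection theorem is needed.

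The ingredients have a history. The lattice inequality is that of \citet{topkis78}. Iterating best replies from the top goes back to \citet{topkis79}, \citet{vives} and \citet{mr}. It is also the method of \citet{vzv}, the closest earlier work, and of \citet{vz}, who allows arbitrary type spaces. Quantile coupling and absorbing a parameter into the type are familiar devices, and \citet{ky} study comparative statics systematically as an order on types. The use of first-order conditions for strictness follows \citet{es} and \citet{vzv}. For monotonicity in degree in network games, see \citet{galeotti}. What I add is an arrangement of these ideas that gives a complete proof in about two pages.

The linear-quadratic game has unbounded actions, so I treat it separately. With a fixed degree distribution Jackson's calculation is already short and the saving is small. With endogenous degrees, a revealed-preference inequality replaces his continuous relaxation, concavity check and rounding argument.

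Two of his statements need repair: the strict part of his Proposition 5, and a hypothesis of his welfare ranking. In each case I give a counterexample and prove a corrected version. All proofs are in the appendix.

\section{The Model and the Friendship Paradox}

There are $n$ agents. Each knows her own taste $\theta$ and degree $d\in\{1,\ldots,n-1\}$, but not those of her neighbors. Let $P$ be a population distribution of $(\theta,d)$, with expectation $\E$. Friends are sampled in proportion to degree, so their distribution $\Pt$ has expectation
\[
\Et[y]=\E[dy]/\E[d].
\]
The following is Chebyshev's covariance identity. See \citet{eomjo} for its role in friendship paradoxes.

\begin{lemma}\label{paradox} [The Bias in a Sample of Friends]
Let $y$ be a bounded measurable function of $(\theta,d)$, and let $(d',y')$ be an independent copy of $(d,y)$. Then
\[
\Et[y]-\E[y]=\frac{\E[(d-d')(y-y')]}{2\E[d]}.
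\]
In particular, $\Pt(d\le k)\le P(d\le k)$ for every $k$. If at least two degrees have positive probability, then this is strict for some $k$, and $\Et[d]>\E[d]$.
\end{lemma}

\section{The Linear-Quadratic Game}

Tastes lie in a compact subset of $\mathbb{R}_+$, with $\E[\theta]>0$, and all agents share the distribution $P$. An agent chooses $x\ge0$ to maximize
\begin{equation}\label{payoff}
\theta x+adxm-\frac{c x^2}{2}+\phi(n-1)\bar x .
\end{equation}
Here $\bar x$ is the mean action in the population, $a>0$, $c>a\Et[d]$, and $\phi\in\mathbb{R}$. The norm $m$ is the mean action under $Q=P$ in the \emph{society-wide game}, and under $Q=\Pt$ in the \emph{friend game}. The best reply, and its average under $Q$, give
\begin{equation}\label{br}
x=\frac{\theta+adm}{c},\qquad\qquad (c-a\E_Q[d])\,m=\E_Q[\theta].
\end{equation}
So each game has exactly one equilibrium with a finite norm. Call these $\xs$ and $\xf$.

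\subsection{Behavior and Welfare with Given Degrees}

Let $b=\Et[\xf]-\E[\xf]$ be the amount by which friends overstate average behavior.

\begin{proposition}\label{behavior} [Amplification]
Suppose that degrees have positive variance and $\Et[\theta]\ge\E[\theta]$. Then $b>0$ and
\[
\xf(\theta,d)-\xs(\theta,d)=\frac{ad\,b}{c-a\E[d]}.
\]
Hence $\xf>\xs$ whenever $d\ge1$, the gap is strictly increasing in $d$, and $\Et[\xf]>\E[\xf]>\E[\xs]$.
\end{proposition}

Jackson's Proposition 1 is the case $\Et[\theta]=\E[\theta]$. The formula says that the gap in behavior is the bias in perception times a social multiplier.

Turning to welfare, let $U^{soc}$ be the equilibrium payoff in the society-wide game. Let $U^{naive}$ be the payoff (\ref{payoff}) when everyone plays $\xf$ but $m$ is the population mean. Write $\delta=\xf-\xs$.

\begin{proposition}\label{welfare} [Welfare]
Under the hypotheses of Proposition \ref{behavior},
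\begin{equation}\label{gain}
U^{naive}-U^{soc}=\delta\left[\Big(a\E[d]-\frac c2\Big)\xf+\frac c2\,\xs\right]+\phi(n-1)\E[\delta].
\end{equation}
This is negative for all $(\theta,d)$ if $\phi$ is negative enough. If $c\le 2a\E[d]$, then there is $\overline\phi<0$ such that it is positive for all $(\theta,d)$ whenever $\phi\ge\overline\phi$.
\end{proposition}

Jackson's Proposition 2 has $\E[\theta]<2a\E[d]/c$ in place of $c\le2a\E[d]$, and this does not suffice. Take $a=1$, $c=6$, $\phi=0$ and $\theta\equiv1/2$, with degrees $1$ and $9$ having probabilities $7/8$ and $1/8$. Then $\E[d]=2$ and $\Et[d]=11/2$, so his hypotheses hold. But at $d=9$ we have $\xf=19/12$ and $\xs=13/48$, and the bracket in (\ref{gain}) equals $-37/48$.

\subsection{Endogenous Degrees}

Now let each agent choose $d\in\{0,\ldots,n-1\}$ along with $x$ in the friend game, at an arbitrary cost $C(d)$, taking the norm as given. As in Jackson's model, tastes are atomless, $c>a(n-1)$, and agents obtain the degrees that they choose.\footnote{Lemma \ref{paradox}, equation (\ref{br}) and Proposition \ref{behavior} allow degree $0$, as long as $\E[d]>0$.} The subscript $end$ refers to the resulting joint distribution of $(\theta,d)$, and $\perp$ to the product of its marginals.

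\begin{proposition}\label{endog} [Further Amplification]
In any symmetric pure-strategy equilibrium in which at least two degrees have positive probability, degree is nondecreasing in taste. For every type that chooses a positive degree,
\[
\xf_{end}>\xf_\perp>\xs_{end}=\xs_\perp .
\]
\end{proposition}

This is Jackson's Proposition 4, without his restrictions on the cost of links.

\section{General Complementarities}

Actions now lie in a compact metric lattice $X$. I use only that $X$ is a nonempty compact metric space and a lattice whose order is closed in $X\times X$. Tastes lie in a partially ordered measurable space $\Theta$ and have distribution $\mu$.

Agent $i$'s payoff is $u_i(x;z)$, where $x$ is her action and $z=((x_j)_{j\in N_i},\theta,d)$ describes her \emph{circumstances}, $N_i$ being her set of $d$ neighbors. Write $z\le z'$ if $\theta\le\theta'$, $d\le d'$, $N_i\subseteq N_i'$, and $x_j\le x_j'$ for all $j\in N_i$.

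\begin{itemize}
\item[(A)] Each $u_i$ is bounded, jointly continuous in the actions, and measurable in $\theta$. It is supermodular in $x$:
\[
u_i(x\vee x';z)+u_i(x\wedge x';z)\ge u_i(x;z)+u_i(x';z).
\]
It has increasing differences: if $x\le x'$, then $u_i(x';z)-u_i(x;z)$ is nondecreasing in $z$.
\end{itemize}

Agent $i$ believes that her neighbors' tastes and degrees are all independent, with tastes drawn from $\mu$. Degrees are drawn from $P_i(\cdot\,|\,\theta,d)$ in the society-wide game, and from its degree-weighted version $\Pt_i(\cdot\,|\,\theta,d)$ in the friend game.

\begin{itemize}
\item[(B)] $P_i$ and $\Pt_i$ are measurable in $\theta$, and are nondecreasing in $(\theta,d)$ in the sense of first-order stochastic dominance.
\end{itemize}

Her neighbors are the first $d$ entries in an ordering of the other agents. The ordering may be fixed or drawn independently of everything else, in the same way in both games.\footnote{Jackson leaves measurability and the identities of the neighbors implicit. A uniformly random ordering makes $N_i$ a uniformly random set of size $d$.} An equilibrium is a profile of measurable maps from $(\theta,d)$ to $X$ in which every type of every agent plays a best reply.

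For strict comparisons, let $X=X_1\times X_2$ have the product order, with $X_1$ a compact interval. Suppose that the derivative $u_i'$ of $u_i$ in the first coordinate of $i$'s own action exists and is jointly continuous in the actions. Consider the following conditions on circumstances $z\le z'$.

\begin{itemize}
\item[(S1)] $u_i'(x;z)<u_i'(x;z')$ whenever $d<d'$.
\item[(S2)] $u_i'(x;z)<u_i'(x;z')$ whenever $\theta=\theta'$, $N_i=N_i'$, and every neighbor's action has a strictly higher first coordinate in $z'$ than in $z$.
\end{itemize}

\begin{proposition}\label{general} [Amplification in General Games]
Under (A) and (B), the two games have greatest equilibria $\xf$ and $\xs$. Both are nondecreasing in $(\theta,d)$, and
\[
\xf_i(\theta,d)\ge\xs_i(\theta,d)\qquad\text{for all } i,\ \theta,\ d.
\]
Suppose also that (S1) and (S2) hold for all $i$, that every $P_i(\cdot\,|\,\theta,d)$ puts weight on at least two degrees, and that the first coordinates of both equilibria are always interior. Then the inequality is strict in the first coordinate for all $i,\theta,d$.
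\end{proposition}

This is Jackson's Proposition 5, except that he asserts strictness without (S2). Some such condition is unavoidable. Take $X=[0,n+1]$, $\Theta=[0,1]$, any fixed nondegenerate $P_i$, and $u_i=(\theta+d)x-x^2/2$. All of his hypotheses hold, since $u_i'$ is strictly increasing in $\theta$ and $d$ and the optimum is interior. Yet both games have the unique equilibrium $x=\theta+d$.

The intuition for the proof is that a higher taste, a higher degree and a switch to sampling friends all act in the same way. Against monotone strategies, each raises an agent's circumstances in every state of the world. So greatest best replies remain monotone in all three, and the limit of such replies does too.

\section{Concluding Remarks}

The proof of Proposition \ref{general} uses the friendship paradox only to say that $\Pt_i$ stochastically dominates $P_i$. It therefore applies equally to any other sampling bias that has this property and satisfies (B). It does not address strategic substitutes, or the choice of degree outside the linear-quadratic game.

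\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{paradox}:}
Both sides equal $(\E[dy]-\E[d]\E[y])/\E[d]$. For the remaining claims, take $y=\mathbf 1\{d>k\}$ and $y=d$. In each case $(d-d')(y-y')\ge0$. With two possible degrees, the product is positive with positive probability, provided in the first case that $k$ is the smallest possible degree.\eproof

\bigskip
\noindent\textbf{Proof of Proposition \ref{behavior}:}
Let $m=\Et[\xf]$ and $s=\E[\xs]$, both positive by (\ref{br}). The best reply formula and Lemma \ref{paradox} give
\[
cb=(\Et[\theta]-\E[\theta])+am(\Et[d]-\E[d])>0 .
\]
Averaging each game's best reply over the population gives
\[
c(m-b)=\E[\theta]+a\E[d]\,m,\qquad cs=\E[\theta]+a\E[d]\,s .
\]
Subtracting, $(c-a\E[d])(m-s)=cb$. Finally, $\xf-\xs=ad(m-s)/c$.\eproof

\bigskip
\noindent\textbf{Proof of Proposition \ref{welfare}:}
With the norm held at $\E[\xs]$, moving from the optimum $\xs$ to $\xf$ costs $c\delta^2/2$. Raising the population mean by $\E[\delta]$ then adds $ad\,\xf\E[\delta]+\phi(n-1)\E[\delta]$. Since $\delta$ is proportional to $d$, we have $d\,\E[\delta]=\delta\,\E[d]$, and (\ref{gain}) follows.

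Actions do not depend on $\phi$, and $\E[\delta]>0$. The first term of (\ref{gain}) is bounded. If $c\le2a\E[d]$, it is at least $c\delta\xs/2$, which is bounded away from zero because $d\ge1$. Both claims follow.\eproof

\bigskip
\noindent\textbf{Proof of Proposition \ref{endog}:}
Tastes are almost surely positive, so $m>0$. After optimizing over $x$, degree $d$ is worth $(\theta+adm)^2/(2c)-C(d)$, up to a constant. If $\theta$ chooses $d$ and $\theta'$ chooses $d'$, then adding their two optimality conditions leaves
\[
(am/c)(\theta-\theta')(d-d')\ge0 .
\]
So degree is nondecreasing in taste. Two independent agents have different degrees with positive probability, and they then have different tastes. Lemma \ref{paradox} thus gives $\Et[\theta]>\E[\theta]$.

Passing to the product distribution changes nothing in the equation for $m$ in (\ref{br}), except that $\Et[\theta]$ falls to $\E[\theta]$ in the friend game. This gives the first inequality and the equality. The second inequality is Proposition \ref{behavior}.\eproof

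\bigskip
One technical fact is needed for the general case.

\begin{lemma}\label{greatest} [Greatest Maximizers]
Let $V(x,t)$ be continuous in $x\in X$ and measurable in a parameter $t$. If each set $A(t)=\arg\max_x V(x,t)$ is closed under $\vee$, then it has a greatest element $g(t)$, and $g$ is measurable.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{greatest}:}
For closed $K\subseteq X$, the set $\up K$ of points lying above some point of $K$ is closed, by compactness. The set $A(t)$ is nonempty and compact. The sets $A(t)\cap\up\{x\}$, $x\in A(t)$, have the finite intersection property, and their common point is $g(t)$.

For nonempty closed $F$, the event that $A(t)$ meets $F$ is $\{\max_FV=\max_XV\}$. It is measurable, as each maximum is a supremum over a countable dense set. Let $K$ range over the closed balls with rational radii and centers in a countable dense subset of $X$. It suffices to show that
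\[
g(t)\in F\iff A(t)\text{ meets }F\cap\up K\text{ for every }K\text{ that meets }A(t).
\]
For $\Rightarrow$, the point $g(t)$ lies in each such $\up K$. For $\Leftarrow$, take balls containing $g(t)$ with radii tending to zero. They yield points $y_r\in A(t)\cap F$ with $y_r\ge x_r$ and $x_r\to g(t)$. A limit point $y$ of $(y_r)$ lies in $A(t)\cap F$ and satisfies $y\ge g(t)$, so $y=g(t)$.\eproof

\bigskip
\noindent\textbf{Proof of Proposition \ref{general}:}

\smallskip
\emph{Step 1: One game.}
Extend types to $t=(\theta,d,w)$ with $w\in\{0,1\}$, ordered coordinatewise. Let $F_i(\cdot\,|\,t)$ be the distribution function of $P_i(\cdot\,|\,\theta,d)$ if $w=0$, and of $\Pt_i(\cdot\,|\,\theta,d)$ if $w=1$. By (B) and Lemma \ref{paradox}, $F_i(k\,|\,t)$ is nonincreasing in $t$.

Independently draw $i$'s ordering of the others and, for each $j\ne i$, a taste $\theta_j\sim\mu$ and a uniform $\xi_j\in(0,1)$. When $i$ has type $t$, give $j$ the type
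\[
t_j(t)=\big(\theta_j,\ \min\{k:F_i(k\,|\,t)\ge\xi_j\},\ w\big).
\]
This reproduces $i$'s beliefs, and for every draw $t_j(t)$ is nondecreasing in $t$. Neighbors share $w$, so an equilibrium of the merged game is exactly a pair consisting of a society-wide equilibrium ($w=0$) and a friend equilibrium ($w=1$).

For a measurable profile $\sigma$, define $i$'s circumstances and expected payoff by
\[
z_i(t,\sigma)=\big((\sigma_j(t_j(t)))_{j\in N_i},\theta,d\big),\qquad
V_i(x\,|\,t,\sigma)=\E\,u_i(x;z_i(t,\sigma)),
\]
where $\E$ now averages over the draws. Then $V_i$ is continuous in $x$ by bounded convergence, and measurable in $t$ by Fubini's theorem. Call a profile \emph{monotone} if every strategy in it is nondecreasing in $t$.

\smallskip
\emph{Step 2: One inequality.}
Let $t\le t'$ and $\sigma\le\sigma'$, with $\sigma'$ monotone. Since $\sigma_j(t_j(t))\le\sigma_j'(t_j(t))\le\sigma_j'(t_j(t'))$, and the set of neighbors can only grow, we have $z_i(t,\sigma)\le z_i(t',\sigma')$ for every draw. Let $x$ maximize $V=V_i(\cdot\,|\,t,\sigma)$ and let $x'$ maximize $V'=V_i(\cdot\,|\,t',\sigma')$. Increasing differences, supermodularity and the optimality of $x$ give, in turn,
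\[
V'(x\vee x')-V'(x')\ \ge\ V(x\vee x')-V(x')\ \ge\ V(x)-V(x\wedge x')\ \ge\ 0 .
\]
So $x\vee x'$ also maximizes $V'$.

The case $(t,\sigma)=(t',\sigma')$ and Lemma \ref{greatest} show that a monotone profile $\sigma'$ has a measurable greatest best reply $B\sigma'$. The general case then says:
\begin{equation}\label{key}
\text{every best reply of $i$ at $(t,\sigma)$ is at most }(B\sigma')_i(t').
\end{equation}

\emph{Step 3: Iteration.}
Let $\sigma^0$ always play the greatest element of $X$, which exists by Lemma \ref{greatest} with $V\equiv0$, and let $\sigma^{k+1}=B\sigma^k$. By (\ref{key}) with $\sigma=\sigma'=\sigma^k$, each iterate is again monotone. By (\ref{key}) with $t=t'$ and induction, $\sigma^{k+1}\le\sigma^k$, and $\tau\le\sigma^k$ for every equilibrium $\tau$.

A nonincreasing sequence in $X$ converges, because any two of its limit points lie below each other. So $\sigma^k$ converges pointwise to a measurable, monotone profile $\sigma^*$ that lies above every equilibrium. Letting $k\to\infty$ in
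\[
V_i(\sigma_i^{k+1}(t)\,|\,t,\sigma^k)\ge V_i(x\,|\,t,\sigma^k)
\]
shows, by continuity and bounded convergence, that $\sigma^*$ is itself an equilibrium. Its two halves are therefore the greatest equilibria $\xs$ and $\xf$. Monotonicity in $w$ is the inequality $\xf\ge\xs$.

\smallskip
\emph{Step 4: Strictness.}
Assume the additional hypotheses. Suppose that $t\le t'$, and that the actions $x=\sigma_i^*(t)\le x'=\sigma_i^*(t')$ have the same first coordinate. Put $z=z_i(t,\sigma^*)$ and $z'=z_i(t',\sigma^*)$. For every draw, supermodularity and increasing differences give
\[
u_i'(x;z)\le u_i'(x';z)\le u_i'(x';z').
\]
Both ends have expectation zero, by the first-order conditions. (We may differentiate under the expectation because, for fixed $\theta$ and $d$, the derivative is continuous on a compact set of actions.) Hence
\begin{equation}\label{flat}
u_i'(x';z)=u_i'(x';z')\quad\text{almost surely.}
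\end{equation}

If $t'$ has a higher degree than $t$, this contradicts (S1). So every agent's first coordinate is strictly increasing in her degree.

Now take $t=(\theta,d,0)$ and $t'=(\theta,d,1)$. By Lemma \ref{paradox}, $F_i(k\,|\,t')<F_i(k\,|\,t)$ for some $k$. With positive probability, every $\xi_j$ falls strictly between these two numbers. Every neighbor then has a strictly higher degree under $t'$ than under $t$, and so a strictly higher first coordinate. By (S2), this contradicts (\ref{flat}). Thus the first coordinate of $\xf_i(\theta,d)$ strictly exceeds that of $\xs_i(\theta,d)$.\eproof

\end{document}
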